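# A short proof of the inclusion theorem for Samworth's analytic confidence set

Claude

*Autonomous unpublished manuscript*

**Summary.** Samworth (2005) proposed a confidence ball of variable radius, centred at a positive part Stein estimator, for the mean $\theta$ of a spherically symmetric distribution in $k\geqslant3$ dimensions. His main theorem gives a range of $\|\theta\|$ over which its acceptance region contains that of the usual confidence ball. We prove this theorem in a few lines, from the formula for the squared norm of a convex combination and the arithmetic–geometric mean inequality. We assume that the shrinkage constant is less than the usual squared radius, and that the density is positive and twice continuously differentiable near that radius, with non-positive derivative at it. Two further hypotheses of the original theorem are not needed. Under the same assumptions we show that the inclusion fails at every $\theta$ outside the range. The expansion which defines the radius is also derived, so that no earlier result is assumed.

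*Keywords*: Acceptance region; Confidence sets; Coverage probability; Spherically symmetric distribution; Stein estimator; Stewart's theorem

## 1. Introduction

Let $X$ be a random vector in $\mathbb{R}^k$, $k\geqslant3$, with density $f(\|x-\theta\|^2)$. Fix $\alpha\in(0,1)$, and choose $c>0$ so that

$$C^0(\theta)=\{x\in\mathbb{R}^k:\|x-\theta\|^2\leqslant c^2\}$$

has $\mathbb{P}_\theta$-probability $1-\alpha$. This ball is the acceptance region, or $\theta$-section, of the usual confidence set. For $a>0$, write

$$T_{\mathrm S}^+(x)=\left(1-\frac{a}{\|x\|^2}\right)_+x,\qquad T_{\mathrm S}^+(0)=0,$$

for the positive part Stein estimator. The analytic confidence set of Samworth (2005) has $\theta$-section

$$C(\theta)=\{x\in\mathbb{R}^k:\|T_{\mathrm S}^+(x)-\theta\|^2\leqslant\min(w_0+b\|x\|^2,\,c^2)\},\tag{1.1}$$

where $w_0+b\|\theta\|^2$ is the second-order Taylor approximation, at the origin, to the upper $\alpha$-point of $\|T_{\mathrm S}^+(X)-\theta\|^2$. Theorem 2 of that paper states that, under conditions recalled in Section 3, $C^0(\theta)\subseteq C(\theta)$ whenever $\|\theta\|$ does not exceed an explicit bound. For these $\theta$, the reduction in radius costs nothing in coverage probability. Our purpose is to give a simpler proof of this theorem.

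The idea of recentring the usual confidence ball goes back to Stein (1962). Hwang and Casella (1982, 1984) proved that, for normal data and suitable $a$, recentring at $T_{\mathrm S}^+(X)$ increases the coverage probability, and Hwang and Chen (1986) treated other spherically symmetric distributions. Casella and Hwang (1983) obtained a variable radius by an empirical Bayes argument, whereas Abeysekera and Kabaila (2017) chose both the centre and the radius by numerical optimization. Casella and Hwang (2012) have surveyed the subject.

The only earlier proof of the inclusion theorem that we know of is the original one (Samworth (2005), appendix A.2). It first reduces the problem to the boundary of $C^0(\theta)$, by a lemma stating that $C(\theta)$ is star shaped, whose hypotheses are verified in another lemma. For the proofs of both, the reader is referred to Samworth (2003). A result of Hwang and Casella (1982) deals with the truncation at $c^2$. The boundary is then parameterized by an angle, the turning points of a function of this angle are located, and the three candidates for its maximum are bounded separately.

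We start instead from the argument of Hwang and Casella for a fixed radius (see Casella and Hwang (2012), lemma A.1). They observed that $T_{\mathrm S}^+(x)$ is a convex combination of $0$ and $x$, and so lies in any ball containing both points. We replace convexity by the exact formula for the squared norm of a convex combination, which is Stewart's theorem in elementary geometry. This bounds the loss on the whole of $C^0(\theta)$ by a function of $\|x\|$, and one application of the arithmetic–geometric mean inequality completes the proof. On the boundary of $C^0(\theta)$, our bound agrees with an expression in Samworth's proof, and his interior turning point is the case of equality between the two means. The simplification comes from seeing that the expression is also an upper bound in the interior, and that it can be controlled without knowing which values of $\|x\|$ occur. The reduction to the boundary, the separate result for the truncation and all of the calculus then disappear.

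Section 2 gives the constants $w_0$ and $b$. The inclusion theorem and its converse are stated in Section 3, and Section 4 contains some comments. All proofs are in Appendix A. That of the inclusion theorem, in Appendix A.2, can be read first.

## 2. The radius of the analytic confidence set

Let $w_\alpha(\theta)$ be the upper $\alpha$-point of the distribution of $\|T_{\mathrm S}^+(X)-\theta\|^2$ under $\mathbb{P}_\theta$. Throughout the paper we assume that $0<a<c^2$, that $f$ is twice continuously differentiable near $c^2$ and that $f(c^2)>0$. We write

$$\rho=1-\frac{a}{c^2},\qquad\lambda=\frac{c^2}{c^2+a},\qquad\eta=\frac{f'(c^2)}{f(c^2)},$$

so that $\rho,\lambda\in(0,1)$. The following result is theorem 1 of Samworth (2005), with the terms regrouped.

**Theorem 1.** For small $\|\theta\|$, the quantity $w_\alpha(\theta)$ is a twice continuously differentiable function of $\|\theta\|$, and $w_\alpha(\theta)=w_0+b\|\theta\|^2+o(\|\theta\|^2)$ as $\|\theta\|\to0$, where

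$$w_0=c^2\rho^2,\qquad b=\frac{(k-1)(1-\rho)+\rho(1-\lambda)(k-1-2\lambda-2a\eta)}{k}.\tag{2.1}$$

In Samworth's notation, $w_0=w_\alpha(0)$ and $b=\frac12w_\alpha''(0)$. Theorem 1 serves here only to identify the constants in equation (1.1), and a reader who takes equations (2.1) as their definition can omit its proof.

If $\eta\leqslant0$, then $k-1-2\lambda-2a\eta>0$, because $k\geqslant3$ and $\lambda<1$. Hence

$$b>\frac{(k-1)a}{kc^2}>\frac{a}{2c^2}>0.\tag{2.2}$$

## 3. The inclusion property

Our main result is a new proof of the following theorem.

**Theorem 2.** Let $k\geqslant3$, $0<a<c^2$ and $\eta\leqslant0$. If

$$\|\theta\|^2\leqslant\min\left(w_0,\;c^2-a-\frac{a\rho^2}{4b}\right),\tag{3.1}$$

then $C^0(\theta)\subseteq C(\theta)$.

This contains theorem 2 of Samworth (2005). The range of $\|\theta\|$ is the same, since

$$c^2-a-\frac{a\rho^2}{4b}=\frac{c^2-a}{2w_\alpha''(0)c^4}\{2w_\alpha''(0)c^4-(c^2-a)a\}.$$

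The original hypotheses are $\alpha<\mathbb{P}_0(\|X\|^2>a)$, which implies that $a<c^2$, together with $0<a\leqslant k-1$ and $-\frac12\leqslant\eta\leqslant0$. The restrictions $a\leqslant k-1$ and $\eta\geqslant-\frac12$ were used for the reduction to the boundary, and we do not need them.

Samworth also remarked that the bound cannot be improved. The case of equality in our proof leads to the following precise form of that remark.

**Proposition 1.** Let $k\geqslant3$, $0<a<c^2$ and $\eta\leqslant0$. If $\theta$ does not satisfy condition (3.1), then $C^0(\theta)\not\subseteq C(\theta)$.

As an illustration, take the normal distribution with $k=5$, $\alpha=0.05$ and $a=3$. The square roots of the two terms in the minimum (3.1) are approximately $2.43$ and $2.65$, so the inclusion holds exactly when $\|\theta\|\leqslant c-a/c\approx2.43$. The value $2.7$ that is quoted for this example in Samworth (2005) appears to have been computed from the second term alone.

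## 4. Comments and generalizations

The proof of theorem 2 uses no property of $b$ other than its positivity, and no property of $\mathbb{R}^k$ other than its inner product. Condition (3.1) is therefore sufficient for the inclusion in any real inner product space, for any $0<a<c^2$ and any slope $b>0$, with $w_0=(c-a/c)^2$.

Theorem 2 shows that the analytic set has coverage probability at least $1-\alpha$ in the range (3.1). In that range it also covers $\theta$ at least as often as the usual set does, conditionally on any event of positive probability. Proposition 1 concerns the inclusion only, and we make no claim about the coverage probability for other values of $\theta$.

## Appendix A

### A.1. Proof of theorem 1

We use polar co-ordinates about the origin, as Hwang and Casella (1984) did, and the standard device of differentiating a quantile implicitly (see, for example, Gouriéroux *et al.* (2000)). Ahmed *et al.* (2007) gave related expansions of the coverage probability. The original proof is in Samworth (2003); we have not seen it, and claim no novelty for this subsection.

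Put $h(r)=r-a/r$, an increasing bijection from $(0,\infty)$ to $\mathbb{R}$, and $m=h(c)=c\rho$. The first two derivatives of $h^{-1}$ at $m$ are $\lambda$ and $2a\lambda^3/c^3$. Write $\theta=te$, where $\|e\|=1$ and $t\in\mathbb{R}$ is small. Let $U$ be uniform on the unit sphere and let $V=e^{\mathrm T}U$. Then $V$ is symmetric about $0$, its distribution does not depend on $e$, and $\mathbb{E}(V^2)=1/k$.

For $w>t^2$, the ray $\{rU:r\geqslant0\}$ leaves the ball with centre $\theta$ and squared radius $w$ when $r$ equals

$$l(w)=tV+\{w-t^2(1-V^2)\}^{1/2}.$$

Thus $rU\in C^0(\theta)$ if and only if $r\leqslant R_0=l(c^2)$. Since $T_{\mathrm S}^+(rU)=h(r)_+U$, we also have $\|T_{\mathrm S}^+(rU)-\theta\|^2\leqslant w$ if and only if $r\leqslant R=h^{-1}\{l(w)\}$. As $C^0(\theta)$ has probability $1-\alpha$, the difference $\mathbb{P}_\theta\{\|T_{\mathrm S}^+(X)-\theta\|^2\leqslant w\}-(1-\alpha)$ is a positive constant multiple of

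$$G(t,w)=\mathbb{E}\left\{\int_{R_0}^{R}\left(\frac rc\right)^{k-1}\frac{f(r^2-2rtV+t^2)}{f(c^2)}\,\mathrm{d}r\right\}.$$

At $(t,w)=(0,m^2)$ we have $R=R_0=c$, so $G=0$ and $\partial G/\partial w=\lambda/(2m)>0$. Near this point only values of $f$ near $c^2$ are involved, so $G$ is twice continuously differentiable. It is even in $t$, by the symmetry of $V$. By the implicit function theorem, $G(t,w)=0$ has a locally unique solution $w(t)$, which is even and twice continuously differentiable. Since $G(t,\cdot)$ is strictly increasing near $w(t)$, this solution is $w_\alpha(te)$. Hence $w_\alpha(te)=m^2+bt^2+o(t^2)$ for some $b$, which it remains to find.

At $w=w(t)$, Taylor's theorem gives, uniformly in $V\in[-1,1]$,

$$R_0=c+tV-\frac{1-V^2}{2c}\,t^2+o(t^2),$$

$$R=c+\lambda tV+\left\{\frac{\lambda(b-1+V^2)}{2m}+\frac{a\lambda^3V^2}{c^3}\right\}t^2+o(t^2).$$

Between these limits, the integrand in $G$ is $1+(k-1)(r-c)/c+2c\eta(r-c-tV)+O(t^2)$. The midpoint rule is exact for affine functions, and the midpoint is $c+\frac12(1+\lambda)tV+O(t^2)$. The integral is therefore

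$$(R-R_0)\left[1+tV\left\{\frac{(k-1)(1+\lambda)}{2c}-c\eta(1-\lambda)\right\}\right]+O(|t|^3).$$

Its expectation is $0$, and the coefficient of $t^2$ yields

$$\frac{\lambda}{2m}\left(b-\frac{k-1}{k}\right)+\frac1k\left\{\frac{a\lambda^3}{c^3}+\frac{(k-1)\lambda^2}{2c}+c\eta(1-\lambda)^2\right\}=0.$$

Substituting $m=c\rho$ and $a\lambda=c^2(1-\lambda)$, we obtain

$$kb=(k-1)(1-\rho\lambda)-2\rho(1-\lambda)(\lambda+a\eta).$$

This is the formula in equations (2.1), because $1-\rho\lambda=(1-\rho)+\rho(1-\lambda)$. $\square$

### A.2. Proof of theorem 2

Let $x\in C^0(\theta)$, and put $r=\|x\|$ and $D=c^2-a-\|\theta\|^2$. We have $b>0$ by inequality (2.2), and condition (3.1) says that $\|\theta\|^2\leqslant w_0$ and $4bD\geqslant a\rho^2$.

If $r^2\leqslant a$, then $\|T_{\mathrm S}^+(x)-\theta\|^2=\|\theta\|^2\leqslant w_0<c^2$, so $x\in C(\theta)$.

If $r^2>a$, then $T_{\mathrm S}^+(x)=(1-u)x$ with $u=a/r^2\in(0,1)$. Expanding the squares, and then using $ur^2=a$ and $\|x-\theta\|\leqslant c$, we find that

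$$\begin{aligned}\|T_{\mathrm S}^+(x)-\theta\|^2&=(1-u)\|x-\theta\|^2+u\|\theta\|^2-u(1-u)r^2\\&\leqslant(1-u)(c^2-a)+u\|\theta\|^2\\&=c^2-a-aD/r^2.\end{aligned}\tag{A.1}$$

The last expression is less than $c^2$, since $D>0$. It is also at most $w_0+br^2$, since the arithmetic–geometric mean inequality gives

$$\frac{aD}{r^2}+br^2\geqslant2(abD)^{1/2}\geqslant a\rho=c^2\rho-c^2\rho^2=c^2-a-w_0.$$

Hence $x\in C(\theta)$. $\square$

### A.3. Proof of proposition 1

Put $t=\|\theta\|$ and $D=c^2-a-t^2$, and recall that $c^2-a=c^2\rho=w_0+a\rho$. If condition (3.1) fails, one of the following cases holds. In each we find a point of $C^0(\theta)$ which is not in $C(\theta)$.

(a) Suppose that $t>c$, and take $x=(1-c/t)\theta$. Then $\|x-\theta\|=c$ and $T_{\mathrm S}^+(x)=\gamma x$ for some $\gamma\in[0,1)$, so $\|T_{\mathrm S}^+(x)-\theta\|=t-\gamma(t-c)>c$.

(b) Suppose that $c\rho<t\leqslant c$, and take $x=0$. Then $x\in C^0(\theta)$, but $\|T_{\mathrm S}^+(x)-\theta\|^2=t^2>w_0=w_0+b\|x\|^2$.

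(c) Suppose that $t\leqslant c\rho$ and $4bD<a\rho^2$. Then $D\geqslant a\rho$, so we may define $r>0$ by $r^2=2D/\rho$, and $r^2\geqslant2a$. Moreover,

$$r^2=2\left(c^2-\frac{t^2}{\rho}\right)\geqslant2c(c-t)\geqslant(c-t)^2\qquad\text{and}\qquad r^2<\frac{a\rho}{2b}<c^2,$$

where the last step uses inequality (2.2). On the connected sphere $\|x-\theta\|=c$, the norm $\|x\|$ takes every value in $[c-t,c+t]$, so some $x$ on this sphere has $\|x\|=r$. For this $x$, the calculation (A.1) holds with equality. Since $aD/r^2=a\rho/2$ and $br^2<a\rho/2$, it gives

$$\|T_{\mathrm S}^+(x)-\theta\|^2=w_0+\tfrac12a\rho>w_0+br^2.\qquad\square$$
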